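# When the Flood Reaches the Record: A Three-Value Law for Generating Valuable Mathematics

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that explores beyond a record of valuable mathematics must emit trivia, and emitted trivia can end up in a record. We ask what can be discovered when the record is held to the same standard as the generator. Let a candidate target $K$ have density $\alpha$ in a larger candidate $K'$. On a clean record of $K$, every unbounded trivia allowance is known to guarantee coverage $1-\alpha/2$ of $K'$. We show that when record and generator share an allowance closed under maxima, coverage takes three values: $\alpha/2$, $1/2$ and $1-\alpha/2$. The top value occurs exactly when countably many permitted unbounded budgets suffice to outgrow every permitted budget by a factor of two. Thus $O(\sqrt T)$ trivia preserves the full harvest, while $o(\sqrt T)$ trivia, a vanishing trivia rate and any single unbounded budget each give exactly one half. No allowance of any kind has a value strictly between $1/2$ and $1-\alpha/2$. In arbitrary countable families, one half is always attainable with barely more trivia than the record contains. For regular allowances, we also characterize when the full harvest survives in every such family.

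> *"If you want to get somewhere else, you must run at least twice as fast as that!"*
> — Lewis Carroll, *Through the Looking-Glass* (1871)

| Trivia allowed by round $T$ | Clean record, two readings (known) | Polluted record, two readings | Polluted record, worst countable family |
|---|---|---|---|
| $O(1)$ | $\alpha/2$ | $\alpha/2$ | $\alpha/2$ |
| at most $\sqrt T$ | $1-\alpha/2$ | $1/2$ | not treated |
| $o(\sqrt T)$, or $o(T)$ | $1-\alpha/2$ | $1/2$ | $1/2$ |
| $O(\log T)$, or $O(\sqrt T)$ | $1-\alpha/2$ | $1-\alpha/2$ | $1/2$ |
| $O(T^\gamma)$ for some $\gamma<1$ | $1-\alpha/2$ | $1-\alpha/2$ | $1-\alpha/2$ |

Table 1: **Optimal guaranteed coverage.** A polluted record may contain as much trivia as the row allows the generator. The last two columns come from Sections 4 and 5.

## 1 Introduction

*Flood and Harvest* (Anonymous, 2026), cited below as FH, studies a generator that sees a record of valuable statements and cannot tell whether the record is complete. If the record lists $K$, the valuable set may be $K$ or a larger candidate $K'$. Outputs in $D=K'\setminus K$ are trivia under the first reading and discoveries under the second. FH prove that bounded trivia guarantees coverage $\alpha/2$ of $K'$, and that any unbounded allowance guarantees $1-\alpha/2$. The growth rate of the allowance affects only the waiting time.

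That theorem lets the generator produce trivia and assumes that the record contains none. The assumption is hard to maintain once exploring generators contribute to the literature. If a vanishing rate of trivia is acceptable in what we produce, we should expect a vanishing rate in what we read. So fix one meaning of "few trivia" and require the generator to produce few whenever its record contains few. Which meanings still permit the harvest?

**Pollution makes the rate matter.** A record that may contain trivia can enter $D$ without refuting $K$. It can therefore take points of $D$ while the generator remains bound by its allowance. A trivia budget $g$ against a pollution budget $r$ wins the share $\liminf g/(g+r)$ of $D$ (Corollary 3.3).

**Big-O preserves the harvest and little-o does not.** One might expect the allowance $o(T)$ to be ample, since every sublinear function is negligible beside another. But a generator facing a quiet record must settle on some vanishing rate. The record can then enter $D$ in a burst much larger than the generator's exploration so far, and during the burst the two move at equal speed. Under $O(\sqrt T)$, the record can force the generator to revise its constant only finitely often. Theorem 4.1 turns this difference into an exact criterion. It also shows that any guarantee above one half can be amplified to the full harvest.

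**Many readings impose a second threshold.** In every countable family, a generator that imitates its record covers half of every candidate (Theorem 5.2). Doing better in all families requires more than a constant-factor lead, because the lead must be spread over infinitely many readings (Theorem 5.3).

**What is new.** Trivia regimes and the two-reading problem are due to FH, and the greedy race is due to Kleinberg & Wei (2026). Mehrotra et al. (2025) showed that infinite contamination can destroy density when the generator must be eventually correct. We add the classification of shared allowances, the gap above one half, and the guarantees for arbitrary families under unlimited contamination. The proofs use no external results.

## 2 Records, Pollution, and Regimes

**Records.** The universe $U$ is countable and ordered like $\mathbb N$. As in Section 4 of FH, every statement is valid, so the verifier plays no role. A *record* is a sequence $w_1,w_2,\dots$ of distinct points. After seeing $w_t$, the generator outputs $a_t\notin S_t=\{w_1,\dots,w_t\}$. Put $O_t=\{a_1,\dots,a_t\}$, $S=\bigcup_tS_t$ and $O=\bigcup_tO_t$. Generators are deterministic and computationally unrestricted, and they know a countable family of infinite candidate targets.

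For an infinite set $L$, write $L[1\dots N]$ for its first $N$ points. The *coverage* of $L$ is
$$\underline d(O,L)=\liminf_{N\to\infty}\frac{|O\cap L[1\dots N]|}{N}.$$
A point is *unused* if it has not yet been observed or output. A *greedy move in $L$*, by either party, takes the least unused point of $L$.

**Pollution and trivia.** Under a candidate $H$, the record's *pollution* and the generator's *trivia* are
$$r_H(T)=|S_T\setminus H|,\qquad b_H(T)=|O_T\setminus H|.$$
Both are *profiles*: functions that vanish at $0$ and increase by $0$ or $1$ per round. Pointwise maxima and minima of profiles are profiles. We write $f\le^*g$ if $f(T)\le g(T)$ for all large $T$.

**Regimes.** A *regime* is a nonempty set $\mathcal R$ of profiles closed under passing to smaller profiles. A generator *preserves* $\mathcal R$ if, for every candidate $H$ and every record,
$$r_H\in\mathcal R\quad\Longrightarrow\quad b_H\in\mathcal R .$$

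**Two readings.** In Sections 3 and 4 the candidates are $K\subset K'$, with $K$ and $D=K'\setminus K$ infinite. Let $m_N=|K\cap K'[1\dots N]|$ and $n_N=N-m_N$, and assume $m_N/N\to\alpha\in[0,1)$. Let $\mathcal E_{\mathcal R}$ consist of the records with $K\subseteq S\subseteq K'$ and $r_K\in\mathcal R$. Each is both a clean partial record of $K'$ and a tolerably polluted complete record of $K$. We study
$$W(\mathcal R)=\sup_{G\text{ preserves }\mathcal R}\ \inf_{E\in\mathcal E_{\mathcal R}}\ \underline d(O,K').$$
Restricting both the obligation and the infimum to clean records gives the problem of FH. Since $\mathcal R$ now constrains both parties, $W$ need not be monotone in $\mathcal R$.

## 3 The Exchange on a Polluted Record

Put
$$\Phi(s)=\alpha/2+(1-\alpha)s .$$
This is the coverage obtained from half of $K$ and a share $s$ of $D$. Our three values are $\Phi(0)$, $\Phi(1/2)$ and $\Phi(1)$. Since $K'[1\dots N]=K[1\dots m_N]\cup D[1\dots n_N]$ and $n_N$ takes every positive integer value,
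$$\underline d(O,K)\ge\tfrac12\ \Longrightarrow\ \underline d(O,K')\ge\Phi(\underline d(O,D)),\tag{1}$$
$$|O\cap K[1\dots M]|\le \tfrac M2+o(M)\ \Longrightarrow\ \underline d(O,K')\le\Phi(\underline d(O,D)).\tag{2}$$

We need the race of Kleinberg & Wei (2026) with arbitrary speeds.

**Lemma 3.1 (Race).** Let $L$ be infinite.

(a) Suppose that by round $t$ the generator has made $x(t)\to\infty$ greedy moves in $L$ and at most $y(t)$ points of $L$ have been observed. Then $\underline d(O,L)\ge\liminf x/(x+y)$.

(b) Suppose that by some round the record has made $y\ge1$ greedy moves in $L$ and the generator has output at most $x$ points of $L$. Then $|O\cap L[1\dots M]|\le Mx/(x+y)$ for some $M\ge y$.

*Proof.* Write $u=|O\cap L[1\dots M]|$.

(a) Given $M$, let $t$ be the first round in which the generator makes a greedy move in $L$ beyond $L[1\dots M]$. Its earlier greedy moves in $L$ give $u\ge x(t)-1$. The whole prefix is used, so $M-u\le y(t)$ and $M\le2t$. Hence $u/M\ge(x(t)-1)/(x(t)-1+y(t))$, and $t\to\infty$ with $M$.

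(b) Let $M$ be the rank in $L$ of the last of the $y$ observations. The prefix is already used, so it receives no further new outputs and $u\le x$. It contains $y$ points that are never output, so $u/M\le u/(u+y)\le x/(x+y)$. ∎

**Two strategies.** A generator *follows* a profile $b$ if it moves greedily in $D$ when $b$ increases and greedily in $K$ otherwise. The value $b(t)$ may depend on $w_1,\dots,w_t$. Such a generator has $b_K=b$ and $b_{K'}=0$.

Against a generator $G$, the *racing record* $E(p)$ of a profile $p$ moves greedily in $D$ when $p$ increases. Its other rounds are *$K$-rounds*. The $j$th $K$-round shows the least unobserved point of $K$ if $j$ is a power of two, and is a greedy move in $K$ otherwise. Let $\Psi(p)$ be the profile $b_K$ of $G$ on $E(p)$. The map $\Psi$ is *causal*: $\Psi(p)(t)$ depends only on $p(1),\dots,p(t)$.

**Lemma 3.2.**

(a) Following $0$ gives coverage of $K'$ at least $\Phi(0)$. Following an unbounded sublinear $b$ gives at least $\Phi(\liminf b/(b+r_K))$.

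(b) Let $p$ be sublinear. Then $E(p)$ lists all of $K$, has $r_K=p$, and holds the coverage of $K'$ to at most $\Phi(\underline d(O,D))$. This is $\Phi(0)$ if $\Psi(p)$ is bounded. It is at most $\Phi(\liminf\Psi(p)/(\Psi(p)+p))$ if $p$ is unbounded.

*Proof.* (a) Apply Lemma 3.1(a) to $K$ with $x=t-b(t)$ and $y=t$. For unbounded $b$, also apply it to $D$ with $x=b$ and $y=r_K$. Then use (1).

(b) The power-of-two $K$-rounds ensure that $K$ is listed. Let $t$ be the round of the first greedy observation in $K$ beyond $K[1\dots M]$, so that $t\ge M/2$. The prefix contains $t-o(t)$ greedy observations and at most $t$ outputs. Thus (2) applies. The last bound is Lemma 3.1(b) on $D$. ∎

**Corollary 3.3 (Two budgets).** Let $r,g$ be sublinear profiles with $g$ unbounded. Require $b_K\le g$ whenever $r_K\le r$. The optimal guaranteed coverage of $K'$, over records with $K\subseteq S\subseteq K'$ and $r_K\le r$, is
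$$\frac\alpha2+(1-\alpha)\liminf_{T\to\infty}\frac{g(T)}{g(T)+r(T)}.$$

*Proof.* The generator follows $g$, and the record plays $E(r)$. ∎

Winning a share $s<1$ of $D$ therefore requires $r+g\ge(1-o(1))\,r/(1-s)$. If each generation's trivia budget is added to the pollution that the next must tolerate, the budgets grow geometrically. We next determine which regimes can absorb this growth.

## 4 Three Values

### 4.1 Ladders

A *ladder* for $\mathcal R$ is a sequence $g_1,g_2,\dots$ of unbounded members of $\mathcal R$ such that
$$\text{every }f\in\mathcal R\text{ satisfies }2f\le^*g_n\text{ for some }n .$$
Iteration replaces $2$ by any constant. Since $g_n(T)\le T$, all members of a regime with a ladder are sublinear.

**Theorem 4.1 (Three values).**

(a) If $\mathcal R$ is closed under pairwise maxima, then
$$W(\mathcal R)=\begin{cases}\alpha/2&\text{if every member of }\mathcal R\text{ is bounded},\\ 1-\alpha/2&\text{if }\mathcal R\text{ has a ladder},\\ 1/2&\text{otherwise}.\end{cases}$$

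(b) Over all regimes, the set of values of $W$ is exactly $[\alpha/2,\,1/2]\cup\{1-\alpha/2\}$.

The description-length pair of FH has $\alpha=0$. For that pair, part (a) is a zero–half–one law.

### 4.2 Beating one half forces a ladder

The first step, proved in Appendix A.1, excludes linear rates.

**Lemma 4.2.** If some member of $\mathcal R$ is not $o(T)$, then $W(\mathcal R)\le1/2$.

**Lemma 4.3 (Amplification).** Suppose $G$ preserves $\mathcal R$ and guarantees coverage at least $\Phi(1/2+\delta)$ on $\mathcal E_{\mathcal R}$, where $\delta>0$. Then for every $p\in\mathcal R$,
$$\Psi(p)\in\mathcal R,\qquad \Psi(p)\text{ is unbounded},\qquad(1+\delta)p\le^*\Psi(p).\tag{3}$$
Moreover, $\mathcal R$ has a ladder.

*Proof.* By Lemma 4.2 every $p\in\mathcal R$ is sublinear. So $E(p)\in\mathcal E_{\mathcal R}$, and preservation gives $\Psi(p)\in\mathcal R$. By Lemma 3.2(b), $\Psi(p)$ is unbounded, which settles (3) for bounded $p$. For unbounded $p$, the same lemma gives $\liminf\Psi(p)/(\Psi(p)+p)\ge1/2+\delta$, which implies (3).

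We claim that every $f\in\mathcal R$ satisfies
$$\delta f\le^*\Psi(p)\quad\text{for some bounded }p\in\mathcal R.\tag{4}$$
Suppose that $f$ does not. Then $f$ is unbounded, because $\Psi(0)$ is. We construct times $T_j$ and profiles $p_j\le f$, with $p_j$ constant at the value $f(T_j)$ from round $T_j$ on. Start with $T_0=0$ and $p_0=0$.

Given $p_j$, use the failure of (4) and the sublinearity of $f$ to choose $T=T_{j+1}$ with
$$\Psi(p_j)(T)<\delta f(T),\qquad f(T)>f(T_j),\qquad T-f(T)>T_j .$$
Put $\Delta=f(T)-f(T_j)$. Let $p_{j+1}$ agree with $p_j$ through round $T-\Delta$, increase in each of the next $\Delta$ rounds, and then stay constant. It reaches $f(T)$ at the largest possible speed, so $p_{j+1}\le f$.

The limit profile $p$ lies below $f$ and hence in $\mathcal R$. By causality, at each $T=T_{j+1}$,
$$\Psi(p)(T)\le\Psi(p_j)(T-\Delta)+\Delta<(1+\delta)f(T)=(1+\delta)p(T).$$
This contradicts (3) and proves (4).

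Now choose $k$ with $\delta(1+\delta)^k\ge2$. For any $f\in\mathcal R$, applying (4) to the iterate $\Psi^k(f)$ gives a bounded $p\in\mathcal R$ with $2f\le^*\Psi(p)$. There are only countably many bounded profiles, so the profiles $\Psi(p)$ with $p\in\mathcal R$ bounded form a ladder. ∎

The rungs of this ladder are the generator's exploration schedules on records whose pollution has stopped. To beat one half, it must prepare during quiet periods for every burst that the regime permits.

### 4.3 Proof of Theorem 4.1

Lemma 3.2 with the zero profile gives $\Phi(0)\le W\le\Phi(1)$. It also gives $W=\Phi(0)$ when all members of $\mathcal R$ are bounded.

*One half is attainable.* Suppose $\mathcal R$ is closed under maxima and has an unbounded member $g$. Replacing $g$ by $\min\{g,\lfloor\sqrt T\rfloor\}$, assume $g\le\sqrt T$. Follow $b=\max\{r_K,g\}$, which preserves $\mathcal R$.

On a record in $\mathcal E_{\mathcal R}$, Lemma 3.1(a) gives half of $D$. On $K$, use $x=t-b(t)$ and $y=t-r_K(t)$. Here $x\to\infty$, because the record lists $K$. In each round either $x=y$ or $x\ge t-\sqrt t$, so the generator also gets half of $K$. Hence $W\ge1/2$. If there is no ladder, Lemma 4.3 gives equality.

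*A ladder gives the full harvest.* Suppose $\mathcal R$ is closed under maxima and has a ladder, and fix $A>1$. By taking running maxima and then a subsequence, arrange that $g_n\le g_{n+1}$ and $Ag_n\le^*g_{n+1}$. Define the current *level* of the record by
$$\ell_t=\min\{n: r_K(s)\le g_n(s)+n\text{ for all }s\le t\}.$$
Follow the profile $b$ that increases in round $t$ exactly when $b(t-1)<g_{\ell_t+1}(t)$.

If $r_K\in\mathcal R$, the nondecreasing sequence $\ell_t$ stabilizes at some $n$. Then $b\le g_{n+1}$, so $b\in\mathcal R$. As $g_{n+1}$ is sublinear, $b$ catches up with it and equals it thereafter. Lemma 3.2(a) gives coverage at least $\Phi(A/(A+1))$. Letting $A\to\infty$ proves (a).

*The gap.* Let $\mathcal R$ be any regime with $W(\mathcal R)>1/2$, and take $G$, $\delta$ and $\Psi$ from Lemma 4.3. By causality, a generator can compute $\Psi^k(r_K)$ online and follow it. If $r_K\in\mathcal R$, this profile lies in $\mathcal R$, is unbounded and sublinear, and is eventually at least $(1+\delta)^kr_K$. Lemma 3.2(a) with $k\to\infty$ gives $W=\Phi(1)$.

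Appendix A.2 realizes every value strictly between $\alpha/2$ and $1/2$. The regime $\{0\}$ and the next corollary, which uses only (a), realize the remaining three. ∎

### 4.4 Big-O and little-o

**Corollary 4.4.**

(a) $W=1/2$ for $\{f:f\le g\}$ with $g$ any unbounded profile, and for $\{f:f=o(T^\gamma)\}$ with $0<\gamma\le1$.

(b) $W=1-\alpha/2$ for the regimes $O(\log T)$ and $O(T^\gamma)$ with $0<\gamma<1$, and for the *power-saving* regime $\bigcup_{\gamma<1}O(T^\gamma)$.

*Proof.* All these regimes are closed under maxima. No profile below an unbounded $g$ eventually dominates $2g$. Given unbounded profiles $g_n=o(T^\gamma)$, put
$$f(T)=\max_n\min\{g_n(T),\lfloor T^\gamma/n\rfloor\}.$$
For each $k$ we have $f\le\max\{g_1,\dots,g_k,T^\gamma/k\}$, so $f=o(T^\gamma)$. Also $g_n\le^*f$ for every $n$, so the $g_n$ are not a ladder.

The regimes in (b) have the ladders $\min\{T,\lfloor n\log(1+T)\rfloor\}$, $\min\{T,\lfloor nT^\gamma\rfloor\}$ and $\lfloor T^{n/(n+1)}\rfloor$, respectively. ∎

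Along the chain $O(\log T)\subset o(\sqrt T)\subset O(\sqrt T)\subset o(T)$, the value thus alternates between $1-\alpha/2$ and $1/2$.

## 5 Every Countable Family

### 5.1 Imitation secures one half

With many candidates, there is no single ambiguous region in which to match the record. The generator can instead answer each observation with a nearby point that the early candidates classify in the same way. Answering inside blocks follows Cai et al. (2026). Our blocks are fixed in advance, so no candidate has to be refuted.

**Lemma 5.1 (Imitation).** Let $L_1,L_2,\dots$ be infinite subsets of $U$. There are constants $c_i$, a partition of $U$ into finite blocks, and a rule for *imitating* an observation by an unused point, with the following properties on every record.

(a) By round $T$, at most $r_{L_i}(T)+c_i$ imitations lie outside $L_i$.

(b) Let $Z$ be a set of positive integers of density zero. Call round $t$ *free* if $w_t$ is the $k$th observed point of its block for some $k\in Z$. If the generator imitates in every round that is not free, then for every $i$,
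$$|(S\setminus O)\cap L_i[1\dots N]|\le|O\cap L_i[1\dots N]|+o(N).$$

*Proof.* Identify $U$ with the positive integers. An *$n$-type* is a class of points with the same memberships in $L_1,\dots,L_n$. Choose $c_1<c_2<\cdots$ so that $[1,c_n]$ contains every finite $n$-type and at least $8^n$ points of each of $L_1,\dots,L_n$.

Band $0$ is $[1,c_1]$ and forms one block. For $n\ge1$, band $n$ is $(c_n,c_{n+1}]$. Within it, cut each $n$-type into consecutive blocks of $n$ points, the last possibly short. To imitate a point of band $n$, output an unused point of its block. If there is none, output an unused point of its $n$-type, which is infinite.

An observation beyond $c_i$ and its imitation agree on membership in $L_i$. This proves (a).

For (b), let $z(k)=|Z\cap[1,k]|$ and consider a block $B$. A point of $(S\setminus O)\cap B$ was unused when observed. A new output in $B$ followed, unless the round was free or the point was the last unused one in $B$. Hence
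$$|(S\setminus O)\cap B|\le|O\cap B|+z(|B|)+1.\tag{5}$$
Suppose $L_i[1\dots N]$ ends in band $n\ge i$, so that $N\ge8^n$. Beyond $c_i$, this prefix consists of whole blocks and parts of at most $2^n$ further blocks. These parts and the short blocks contain $O(n2^n)=o(N)$ points. Only finitely many full blocks have any given size, and $z(k)+1=o(k)$. Summing (5) over the full blocks in the prefix proves (b). ∎

**Theorem 5.2 (One half under any pollution).** For every countable family and every profile $g$, there are a generator and constants $c_H$ such that, on every record and for every candidate $H$,
$$b_H(T)\le r_H(T)+g(T)+c_H,\qquad \underline d(O,H)\ge\tfrac12\,\underline d(S,H).$$
If $g$ is unbounded, then $\underline d(O,H)\ge1/2$.

*Proof.* Apply Lemma 5.1 to the candidates with $Z=\{1\}$. In a free round $t$, move greedily in $U$ if fewer than $g(t)$ such moves have been made. In all other rounds, imitate. The lemma gives both inequalities.

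A record meets infinitely many blocks, so there are infinitely many free rounds. If $g$ is unbounded, there are infinitely many greedy moves in $U$. Then $S\cup O=U$, and Lemma 5.1(b) gives one half. ∎

For $g=0$ and a clean record, this is the guarantee of Kleinberg & Wei (2026). The theorem extends it to arbitrary pollution at the cost of one trivial output per trivial observation.

### 5.2 Steep ladders secure the rest

Call $\mathcal R$ *regular* if it has an unbounded member and, whenever $f_1,f_2\in\mathcal R$, it contains the profile $\lfloor f_1(2T)/2\rfloor$ and every profile bounded by $f_1+f_2+O(1)$. The big-O, little-o and power-saving regimes of Corollary 4.4 are regular. By Theorem 5.2, a regular regime permits coverage one half in every countable family.

Call a ladder *steep* if every $f\in\mathcal R$ is $o(g_n)$ for some $n$.

**Theorem 5.3 (Universal harvest).** Let $\mathcal R$ be regular.

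(a) Suppose $\mathcal R$ has a steep ladder. Every countable family has a generator that preserves $\mathcal R$ and satisfies
$$|O\cap H[1\dots N]|\ge N-\tfrac12|K\cap H[1\dots N]|-o(N)$$
on every record, for all candidates $H$ and $K$ with $r_K\in\mathcal R$.

(b) Suppose $\mathcal R$ has no steep ladder. Let $K,D_1,D_2,\dots$ be disjoint infinite sets, with $K$ of density $\alpha<1$ in each $K\cup D_i$. Let $G$ preserve $\mathcal R$ on the family $\{K,K\cup D_1,K\cup D_2,\dots\}$. For every $\delta>0$, some record with $K\subseteq S$ and $r_K\in\mathcal R$ gives $\underline d(O,K\cup D_i)\le1/2+\delta$ for some $i$.

Appendix B gives the proof. Sets as in (b) exist for every $\alpha$: list $U$ in finite rows, with row $j$ holding one point of $K$ and suitably many points of each of $D_1,\dots,D_j$.

The power-saving regime has a steep ladder. The regimes $O(\sqrt T)$ and $O(\log T)$ have none, since each has a member of maximal order of growth. They preserve the full harvest for two readings but only one half in the worst countable family.

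## 6 Related Work

**Density and trivia.** Generation in the limit is due to Kleinberg & Mullainathan (2024). Kleinberg & Wei (2026) prove the optimal deterministic density guarantee for clean partial records, and Cai et al. (2026) simplify and extend it. Li et al. (2026) and FH prove the jump from $\alpha/2$ to $1-\alpha/2$. Strauss et al. (2026) also use a vanishing error rate to recover withheld points, and Panigrahi et al. (2026) separate error rates on uncountable families. These results assume that all examples lie in the target.

**Contaminated examples.** Raman & Raman (2025) allow finitely many incorrect examples. Mehrotra et al. (2025) show that vanishing noise permits eventually correct generation in every countable family, but not always with positive density. They restore density by restricting the order of the record, whereas Theorem 5.2 allows any order and relaxes correctness. The stabilizing priorities in Appendix B adapt their approach. Kleinberg, Peale & Reingold (2026) bound mistakes in terms of noise, without a coverage guarantee. Racca et al. (2026) study replay of the generator's own outputs. Our pollution may come from any source.

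**Orders of growth.** The diagonalization in Corollary 4.4 is the classical one of du Bois-Reymond and Hadamard (see Hardy, 1910). Extracting a countable family from the finite positions of a strategy is a familiar device in infinite games. Lemma 4.3 connects it to coverage.

## 7 Conclusion

On a clean record, all unbounded trivia allowances give the same eventual harvest. When the record may use the allowance too, the harvest survives only if the generator can stay ahead of every permitted pollution. For two readings and regimes closed under maxima, this takes a ladder. For all countable families and regular regimes, it takes a steep ladder. A vanishing trivia rate provides neither, and guarantees exactly one half.

The converses concern deterministic generators, against which a record can be tailored. We leave open the values for randomized generators against oblivious records, and whether Theorem 5.3 needs closure under rescaling time.

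## A Three Values: Remaining Proofs

### A.1 Proof of Lemma 4.2

Let $G$ preserve $\mathcal R$, and put
$$\theta=\sup_{f\in\mathcal R}\limsup_{T}f(T)/T>0,\qquad\rho=\min\{\theta,1-\alpha\}.$$
Fix $\eta>0$, and choose $f\in\mathcal R$ with $f(T)\ge(\rho-\eta)T$ for infinitely many $T$.

The record proceeds in stages. After round $s$, choose such a $T>(s+1)^2$. Put $N=\lfloor2\rho T/(1-\alpha)\rfloor\le2T$ and $P=K'[1\dots N]$. In each of the rounds $s+1,\dots,T$, use the first available option:

1. Take an unused point of $P\cap K$.
2. Take an unused point of $P\cap D$, provided this keeps $r_K\le f$.
3. *Pass*, by moving greedily in $K$.

Round $T+1$ shows the least unobserved point of $K$ and ends the stage. The resulting record lies in $\mathcal E_{\mathcal R}$, so $b_K(T)\le\theta T+o(T)$. We show that in each stage the record takes at least $N/2-\eta T-o(T)$ unused points of $P$.

Call a pass *forced* if $P\cap D$ still has an unused point. Suppose no pass is forced. At most $2s$ points are used initially, and the record takes a point of $P$ in every round until $P$ is exhausted or round $T$ ends. It therefore gets at least $\min\{N/2-s,\,T-s\}=N/2-s$ points.

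Otherwise, let $t$ be the round of the last forced pass, so that $r_K(t)=f(t)$. The set $P\cap K$ was exhausted before any pass, and the record took at least $m_N/2-s$ of its points.

*Case $\rho=1-\alpha$.* Here $N=2T$. Since $t-f(t)$ is nondecreasing, the number of forced passes is at most
$$t-f(t)-(m_N/2-s)\le T-f(T)-\alpha T+o(T)\le\eta T+o(T).$$
Each lowers the preceding bound $N/2-s$ by at most one.

*Case $\rho=\theta$.* Here $n_N=2\theta T+o(T)$. If $P$ is exhausted by round $T$, the record took at least $n_N-b_K(T)-s\ge n_N/2-o(T)$ points of $P\cap D$. If not, it took such a point in every round after $t$. Then $r_K(T)=f(t)+T-t\ge f(T)$, and it took at least $f(T)-s\ge n_N/2-\eta T-o(T)$ of them. Adding its points of $P\cap K$ gives the claim.

Points taken while unused are never output. Coverage is therefore at most $1/2+\eta(1-\alpha)/(2\rho)$, and $\eta$ was arbitrary. ∎

### A.2 Intermediate values

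Fix $\lambda\in(0,1)$, and put $h(T)=\lfloor\sqrt T\rfloor$ and $g(T)=\lfloor\lambda\sqrt T\rfloor$. Choose times with $T_1\ge2$, $T_{j+1}>2T_j$ and $g(2T_{j+1})\ge h(2T_j)$. Choose labels $v_j$ that take every nonnegative integer value infinitely often. Let $\mathcal R$ consist of the profiles $f\le h$ such that, for every $j$,
$$f(T_j)\le v_j\quad\text{or}\quad f(2T_j)\le g(2T_j).\tag{6}$$
This is a regime containing $g$. Following $g$ gives $W\ge\Phi(\lambda/(1+\lambda))$.

Conversely, let $G$ preserve $\mathcal R$ and guarantee more than $\Phi(0)$. Then $\Psi(p)$ is unbounded for every $p\in\mathcal R$. Start from $p=0$. Given a bounded $p\in\mathcal R$ with final value $v$, choose $j$, beyond all earlier choices, with $v_j=v=p(T_j)$ and $\Psi(p)(T_j)>v$. Modify $p$ so that it rises at unit speed to reach $h(2T_j)$ in round $2T_j$, and then stays constant.

The new profile lies below $h$. It is unchanged through round $T_j$, because $h(2T_j)\le T_j$. So (6) still holds at earlier indices, and it holds at $j$ by the first alternative. It holds at later indices by the second.

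Repeat this step indefinitely. The limit $p$ lies in $\mathcal R$, since each defining condition involves finitely many rounds. Hence $\Psi(p)\in\mathcal R$. At every chosen $j$, causality gives $\Psi(p)(T_j)>v_j$. Thus (6) forces $\Psi(p)(2T_j)\le g(2T_j)$, while $p(2T_j)=h(2T_j)$. Lemma 3.2(b) gives $W=\Phi(\lambda/(1+\lambda))$. These values fill the interval $(\alpha/2,1/2)$. ∎

## B Universal Harvest: Proofs

### B.1 Proof of Theorem 5.3(a)

List the candidates as $H_1,H_2,\dots$, with repetitions if necessary. Apply Lemma 5.1 to them and to their infinite pairwise intersections. By steepness and regularity, choose the ladder so that
$$g_n\le g_{n+1},\qquad g_n(2T)=o(g_{n+1}(T)).\tag{7}$$

**Free rounds.** Each $g_n$ is sublinear. We can therefore choose a nondecreasing unbounded function $q$, with values in $\{1,2,4,\dots\}$, so slow that $q(k)\le\max\{1,k/4\}$ and $q(T)g_n(T)=o(T)$ for every $n$. Let $Z=\{k:q(k)\text{ divides }k\}$, which has density zero. We claim that
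$$\text{at least }T/(8q(T))\text{ rounds in }(T/2,T]\text{ are free}.\tag{8}$$

Let a block have $k$ observations by round $\lfloor T/2\rfloor$ and $k'$ by round $T$. Blocks with $k'-k\le k'/4$ account for at most $T/4$ observations in the window, so the other blocks account for at least $T/4$. Each of those has $k'-k\ge q(k')$, and every multiple of $q(k')$ in $(k,k']$ lies in $Z$. It thus supplies at least $(k'-k)/(2q(T))$ free rounds. Summing proves (8).

**Priorities.** Define
$$\ell_t(i)=\min\{n\ge i:r_{H_i}(s)\le g_n(s)+n\text{ for all }s\le t\}.$$
This is nondecreasing in $t$. It stabilizes at a finite value $\ell(i)$ if $r_{H_i}\in\mathcal R$, and tends to infinity otherwise. In round $t$, order the indices lexicographically by $(\ell_t(i),i)$. Each index has finitely many predecessors. The *layer* $\Lambda_t(i)$ consists of the points outside $H_i$ that belong to $H_j$ for every predecessor $j$.

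If $\ell(i)$ is finite, only indices $j\le\ell(i)$ can ever precede $i$. The level of each either stabilizes or passes $\ell(i)$. So the initial segment of the order ending at $i$ is eventually constant, together with its levels and layers. Write $j\preceq i$ for its members and $\Lambda(j)$ for their final layers.

**The generator.** In a round that is not free, imitate. In a free round $t$, use the first available option:

1. Move greedily in $U$, if this option has been used fewer than $g_1(t)$ times.
2. *Serve* the first index $i$ in the current order whose layer is infinite and which has been served fewer than $g_{\ell_t(i)+1}(t)$ times.
3. Imitate.

For the $k$th service of $i$, write $k=2^{e-1}u$ with $u$ odd. Move greedily in $\Lambda_t(i)\cap H_e$ if that set is infinite, and in $\Lambda_t(i)$ otherwise.

**Trivia.** Suppose $r_{H_i}\in\mathcal R$. After stabilization, all services of later indices lie in $H_i$. Hence
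$$b_{H_i}\le r_{H_i}+g_1+\sum_{j\preceq i}g_{\ell(j)+1}+O(1),$$
and regularity gives $b_{H_i}\in\mathcal R$.

**Coverage.** Suppose $\ell(i)$ is finite and $\Lambda(i)$ is infinite. By round $T$, option 1 and the services of indices $j\preceq i$ have used $o(T/q(T))$ rounds. By (8), for large $T$ some free round in $(T/2,T]$ is used for none of these. At that round, $i$ had already been served at least $g_{\ell(i)+1}(\lceil T/2\rceil)$ times.

By round $T$ the record has shown at most $g_{\ell(i)}(T)+\ell(i)$ points of $\Lambda(i)$. By (7), this is negligible beside the number of services. If $\Lambda(i)\cap H_e$ is infinite, a fraction $2^{-e}$ of the services, up to an additive constant, are greedy moves in it. Lemma 3.1(a) gives coverage one of that set.

Now let $K=H_i$ with $r_K\in\mathcal R$, and let $H$ be any candidate. Every point outside $K$ lies in $\Lambda(j)$ for the first $j\preceq i$ such that $H_j$ omits it. There are finitely many such layers, so $O$ misses only $o(N)$ points of $H[1\dots N]\setminus K$.

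Option 1 is used infinitely often, so $S\cup O=U$. By Lemma 5.1(b), $O$ contains at least half of $K\cap H[1\dots N]$, up to $o(N)$. This also holds trivially if $K\cap H$ is finite. Adding the two parts proves (a). ∎

### B.2 Proof of Theorem 5.3(b)

Suppose the conclusion fails for some $G$ and $\delta$. Lemma 4.3, applied to $K\subset K\cup D_1$, gives a ladder $(g_n)$. It is not steep. So there are $f\in\mathcal R$ and constants $A_n$ such that, for each $n$, the inequality $g_n(T)\le A_nf(T)$ holds infinitely often. This $f$ is unbounded and sublinear.

Build a record in stages, labelled so that every positive integer occurs infinitely often. Suppose a stage with label $n$ begins after round $s$, with $r_K(s)=f(s)$. Choose $T$ with
$$g_n(T)\le A_nf(T),\qquad f(T)>2f(s),\qquad T-f(T)>s,$$
and put $\Delta=f(T)-f(s)\ge f(T)/2$. Play $K$-rounds through round $T-\Delta$. Then select the least $i$ with $|O_{T-\Delta}\cap D_i|\le\delta\Delta$, and end the stage with $\Delta$ greedy moves in $D_i$.

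By Lemma 3.1(b), the generator covers at most a fraction $(1+\delta)/(2+\delta)<1/2+\delta$ of some prefix of $D_i$ of length at least $\Delta$.

The record lists $K$ and has $r_K\le f$. Thus $b_K\in\mathcal R$, and $b_K\le^*g_n$ for some $n$. In every late stage with that label, the minimality of $i$ gives
$$(i-1)\delta\Delta\le b_K(T)\le A_nf(T)\le2A_n\Delta .$$
The selected indices are bounded along these stages, so some $i$ is selected infinitely often. Since $\Delta\to\infty$, this gives $\underline d(O,D_i)\le1/2+\delta$.

All but $o(T)$ of the first $T$ rounds are $K$-rounds, so the argument of Lemma 3.2(b) holds the generator to half of $K$. By (2),
$$\underline d(O,K\cup D_i)\le\Phi(1/2+\delta)\le1/2+\delta,$$
a contradiction. ∎
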